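\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mN}{\mathcal N}
\newcommand{\mL}{\mathcal L}
\newcommand{\mD}{\mathcal D}
\newcommand{\mR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lpost}{\lambda_{\mathrm{post}}}
\newcommand{\Pp}{\mathbb P_{\mathrm{prior}}}
\newcommand{\Ep}{\mathbb E_{\mathrm{prior}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Bayesian Prediction with Deep Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear networks, large depth lets a data-agnostic prior imitate a shallow model tuned to maximize the Bayesian evidence. We prove that this principle holds for nonlinear networks, where it changes the predictions themselves. Consider a fully connected network with shaped activations, independent Gaussian weights, input dimension $N_0$, width $N$ and depth $1\ll L\ll N$, conditioned on $P$ examples. If $LP/N\gg\log^2\min\{L,N_0\}$, then for every multi-index target the network attains the largest expected log-evidence per sample of any prior. At almost all sample sizes up to $P$, its predictive posterior agrees with that of an oracle who knows the link function. The threshold has the right order: below it, with $P\asymp N_0$, the posterior mean does no better than an affine function. Both statements follow from a large deviation estimate for the prior, whose leading constant we determine for smooth activations and single-index targets. At high temperature we also compute the evidence and posterior inside the critical window. There, increasing depth reveals the Hermite components of the target through a sequence of explicit first-order transitions.
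\end{abstract}

\section{Introduction}

\subsection{Background}

Does depth make a Bayesian neural network a better learner? Hanin and Zlokapa \cite{HZ23} gave a precise answer for linear networks. With $L$ hidden layers of width $N$ and $P$ training examples, the posterior is governed by the effective depth
\[
\lpost=LP/N .
\]
As $\lpost\to\infty$, a network with a data-agnostic prior acquires the posterior of a shallow model whose prior has been tuned to maximize the evidence.

In their setting there is only one number to tune, the scale of the prior. The posterior mean is the minimum-norm interpolant at every depth, so depth affects only the error bars. The same principle would say much more about a nonlinear network, because a shallow nonlinear model has a whole function to tune. It would say that a wide network, whose prior is close to a Gaussian process, discovers hidden directions in its inputs and uses them as efficiently as a model built for the task. This article proves that statement and finds the effective depth at which it becomes true.

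\subsection{Relation to Prior Work}

The closest works on nonlinear networks of large depth are \cite{HZ24} and \cite{HJ26}. Both use shaped activations \cite{ZBM22,LNR22}, assume $P<N_0$, and compute the evidence and posterior to first order in $\lpost$. The first is at a physics level of rigor, and the second sends $L,N\to\infty$ before $P$. To that order, the zero-temperature posterior is a kernel method with a data-dependent kernel. Our limits are joint, and the effects we find are absent at every bounded value of $\lpost$.

At fixed depth and $P\asymp N$, kernel renormalization \cite{LS21,PAP23} describes the posterior by a rescaled kernel. Baglioni et al.\ \cite{BCG26} show by replica calculations and sampling that, with one hidden layer, a few neurons can leave this description through first-order transitions. When the teacher is itself a wide random network, inference at $P\asymp N_0$ reduces to a linear model \cite{CKZ23,CTBB25}. For narrow teachers, exact Bayes-optimal errors are known for a student who is given the link function \cite{BKM19}. That student is our benchmark. Suitable gradient methods learn certain such targets with sample sizes optimal up to logarithmic factors \cite{LOSW24,ZWFL25}, whereas rotation-invariant kernels need about $N_0^k$ samples for degree $k$ \cite{GMMM21}. Extra linear layers are known to bias minimum-norm networks toward multi-index functions \cite{POW23}.

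Rubin, Davidovich and Ringel \cite{RDR25} bound sample complexity from below by a large deviation probability of the prior. They estimate that probability heuristically, at small depth, by comparing patterns in which a feature is amplified or a few neurons specialize to it. We use their reduction, and both patterns appear in our construction. We prove that at large depth these patterns attain the exact rate. The passage from prior mass to prediction and to posterior concentration uses classical arguments of Barron \cite{Bar98} and Schwartz \cite{Sch65}.

\subsection{Overview of Results}

Our main result is Theorem \ref{thm:opt}.

\begin{quote}
\textbf{Takeaway:} If $\lpost\gg\log^2\min\{L,N_0\}$, one data-agnostic network is asymptotically Bayes-optimal for every multi-index model. If $\lpost\ll\log^2\min\{L,N_0\}$ and $P\asymp N_0$, it does no better than an affine predictor.
\end{quote}

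No constant factor in the sample size is lost to the oracle, and the inputs may be any points on a sphere. The width may exceed $P$ by any amount, provided the depth compensates. When $N\asymp P$, any slowly diverging depth suffices. Theorem \ref{thm:stair} describes what happens between the two regimes.

\begin{quote}
\textbf{Takeaway:} In the critical window, the high-temperature posterior selects a polynomial degree. It balances approximation error against an explicit penalty that is inversely proportional to $\lpost$.
\end{quote}

Both results rest on Theorem \ref{thm:prior}, which gives the prior probability that a deep network computes a given nonlinear feature. It also yields a joint scaling law for the sample size (Corollary \ref{cor:law}). Proofs are in the Appendix.

\section{Preliminaries}

\subsection{Setup}

We write $d=N_0$, $n=N/L$ and $m=\min\{d,n\}$, so that $\lpost=P/n$. \emph{In every limit we assume that $d,L,n\to\infty$.} The network is
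\begin{equation}\label{eq:net}
h_0=\frac{x}{\sqrt d},\qquad z_\ell=W^{(\ell)}h_{\ell-1}\in\R^N,\qquad h_\ell=\frac{\phi(z_\ell)}{\sqrt N},\qquad f(x)=W^{(L+1)}h_L\in\R .
\end{equation}
Under the prior all weights are independent $\mN(0,1)$. The activation is
\[
\phi(t)=t+L^{-1/2}\psi(t),
\]
where the fixed function $\psi$ is of one of two kinds.
\begin{itemize}
\item \textbf{Smooth.} $\psi$ is even, nonconstant and $C^\infty$, and each of $\psi',\psi'',\dots$ is bounded. Softplus, GELU and SiLU all have the form $t/2+\psi(t)$ with such a $\psi$.
\item \textbf{ReLU.} $\psi(t)=|t|$.
\end{itemize}
Given $P$ examples, put $\mL(f)=\frac12\sum_\mu(f(x_\mu)-y_\mu)^2$. The posterior at inverse temperature $\beta$ has density $e^{-\beta\mL}/Z$ with respect to the prior, where
\[
Z=\Ep\, e^{-\beta\mL(f)}
\]
is the Bayesian model evidence.

A \emph{frame} is a matrix $U$ with $r$ orthonormal columns. For a frame $U\in\R^{d\times r}$ and a link $g\in L^2(\R^r,\mN(0,I_r))$, let $g_U(x)=g(U^Tx)$. Labels follow the multi-index model
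\begin{equation}\label{eq:data}
y_\mu=g_U(x_\mu)+\sigma\xi_\mu,\qquad \xi_\mu\sim\mN(0,1)\ \text{independent},
\end{equation}
with $r,g,\sigma$ fixed. We denote by $g_{\le k}$ the projection of $g$ onto polynomials of degree at most $k$, and set $g_{>k}=g-g_{\le k}$. Unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm for standard Gaussian inputs. We also use the metric $\dist(f,f')=\|\min\{1,|f-f'|\}\|$.

\subsection{Optimal Prediction}

Let $U$ be uniformly distributed and let $\beta=\sigma^{-2}$. The \emph{oracle} is the shallow Bayesian model $x\mapsto g(U^Tx)$, which knows $r$ and $g$ and has a uniform prior on $U$. Call its evidence $Z_g$. Up to a constant factor, $Z_g$ is the true density of the labels. The oracle therefore maximizes the expected log-evidence among all priors on functions.

Let $p_{g,\mu}$ and $p_\mu$ be the predictive distributions of $y_\mu$, given the first $\mu-1$ examples and $x_\mu$, under the oracle and under the network. The chain rule for relative entropy gives
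\begin{equation}\label{eq:chain}
\E\log Z_g-\E\log Z=\sum_{\mu=1}^P\E\,\KL(p_{g,\mu}\,\|\,p_\mu)\ \ge 0 .
\end{equation}
Thus matching the oracle's evidence is the same as matching its predictions.

\subsection{Effective Depth and the Cost of a Feature}

For $k\ge1$ define
\begin{equation}\label{eq:rate}
\eps_k=\min\Big\{n^{-1/k},\ \frac{L^2}{n}\Big\},\qquad \Gamma_k=m\,\eps_k,\qquad I_k=\frac n4\log^2\Gamma_k .
\end{equation}
Here is an informal reason for these definitions. Under the prior, a leading linear feature holds a share of about $1/m$ of the squared norm of a deep hidden layer. The logarithm of that share has variance about $2/n$ \cite{HN20}. Raising the share to $\eps$ therefore costs $\frac n4\log^2(m\eps)$ in log-probability.

The network can then form a degree-$k$ function of the feature in two ways. It can collect a small contribution from every neuron, at cost $\eps^{-k}$. Or it can align $J$ neurons with the feature and read them out, at cost $J/\eps+NL/J$. The share $\eps_k$ is the smallest at which one of these costs is $O(n)$. So $\Gamma_k$ is the gain required, and $I_k$ is its price.

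\section{Main Results}

\subsection{Large Deviations of the Prior}

Let $\Delta_vf(x)=f(x+v)-f(x)$.

\begin{theorem}[Cost of a Feature]\label{thm:prior}
Fix $k,r\ge1$ and $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $g$ be a polynomial on $\R^r$ of degree at most $k$, and let $b\to\infty$ satisfy $b\ge\log\Gamma_k$. Then
\[
\Pp\big(\|f-g_U\|\le\eta\ \text{for some frame }U\big)\ \ge\ \exp\big[-(r+o(1))\,nb^2/4\big].
\]
The same holds when the norm is taken for $x$ uniform on the sphere of radius $\sqrt d$.
\item Let $\psi$ be smooth, $k\ge2$ and $\Gamma_k\to\infty$. Then
\[
\sup_{x\in\R^d,\ |v|\le1}\Pp\big(|\Delta_v^kf(x)|>\eta\big)\ \le\ \exp\big[-(1-o(1))\,I_k\big].
\]
\end{enumerate}
In particular, under the hypotheses of (b), if $r=1$, $g$ has degree $k$ and $\eta<\|g_{>k-1}\|$, then for each $U$,
\begin{equation}\label{eq:exact}
-\log\Pp\big(\|f-g_U\|\le\eta\big)=(1+o(1))\,I_k+O(d).
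\end{equation}
\end{theorem}

Part (a) contains no term of order $d$, because it lets the network choose $U$. This is what makes exact optimality possible when $P\asymp d$.

\subsection{Model Selection and Prediction}

\subsubsection{Large Effective Depth}

\begin{theorem}[Optimal Prediction by Deep Networks]\label{thm:opt}
Let $\psi$ be smooth or ReLU. Fix $r$, $g\in L^2$ and $\sigma>0$. Let $U$ be uniform and $\beta=\sigma^{-2}$.
\begin{enumerate}[label=(\alph*)]
\item Let the inputs be arbitrary deterministic points with $|x_\mu|^2=d$, or independent standard Gaussian vectors. If
\[
\frac{\lpost}{\log^2\min\{L,d\}}\to\infty,
\]
then $\E\log Z=\E\log Z_g-o(P)$. Equivalently,
\[
\frac1P\sum_{\mu=1}^P\E\,\KL(p_{g,\mu}\,\|\,p_\mu)\to0 .
\]
\item Let the inputs be independent standard Gaussian vectors and $P/d\to\alpha\in(0,\infty)$. If
\[
\frac{\lpost}{\log^2\min\{L,d\}}\to0,
\]
then the posterior mean $\bar f$ satisfies $\|\bar f-g_U\|\ge\|g_{>1}\|-o(1)$ in probability. If moreover $g$ is not affine and $\alpha$ is large enough, then $\E\log Z\le\E\log Z_g-cP$ eventually, for some $c>0$.
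\end{enumerate}
\end{theorem}

In (a), the network is told neither the link nor the number of hidden directions. The link may be discontinuous, or may be computed by a fixed network of any depth and any activation. Nevertheless the predictive posterior is asymptotically that of the oracle at all but a vanishing fraction of the sample sizes up to $P$. In (b), $\|g_{>1}\|$ is the error of the best affine function.

\subsubsection{The Critical Window}

We solve the intermediate regime in the high-temperature limit of \cite{SST92}, where $\beta P$ acts as the sample size.

\begin{theorem}[Posterior and Evidence at Critical Depth]\label{thm:stair}
Let $\psi$ be smooth, $r=1$, $g\in L^2$ and $\sigma\ge0$, with independent standard Gaussian inputs. Suppose that $n=d^{s+o(1)}$ and $L=d^{t+o(1)}$ with $s\ge1$ and $t>0$, and that
\[
\beta\to0,\qquad \frac{\beta P}{d}\to\infty,\qquad \frac{\beta\,\lpost}{\log^2d}\to\tau\in(0,\infty).
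\]
For $k\in\{1,2,\dots,\infty\}$ put
\[
b_k=\big(1-\max\{s/k,\ s-2t\}\big)_+,\qquad F(k)=\frac12\|g_{>k}\|^2+\frac{b_k^2}{4\tau}.
\]
Then, in probability,
\[
-\frac{\log Z}{\beta P}\to\frac{\sigma^2}{2}+\min_kF(k).
\]
For each $\eta>0$, the posterior probability that $\dist(f,(g_{\le k})_U)\le\eta$ for some minimizer $k$ of $F$ tends to $1$ in probability.
\end{theorem}

For example, let $g$ be the normalized Hermite polynomial of degree $k>s$, and let $L\ge N^{1/3}$. The posterior then jumps from the zero function to the target at
\[
\beta\,\frac{LP}{N}=\frac12\Big(1-\frac sk\Big)^2\log^2d .
\]

\subsection{A Scaling Law}

\begin{corollary}[Critical Sample Size]\label{cor:law}
Let $\psi$ be smooth and let $g$ be a polynomial on $\R^r$ of degree $k\ge2$. Take independent standard Gaussian inputs and $\beta=\sigma^{-2}$, and suppose $\Gamma_k\to\infty$. Put
\[
P_*=d+\frac NL\log^2\Gamma_k .
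\]
If $P/P_*\to\infty$, then $\dist(f,g_U)\to0$ in probability for $f$ drawn from the posterior. If $P/P_*\to0$, then for some $c>0$ we have $\dist(f,g_U)>c$ with probability tending to $1$.
\end{corollary}

\section{Discussion}

In linear networks, depth makes it cheap to change the scale of the output. In nonlinear networks it makes it cheap to change the scale of any one direction in the hidden layers, and the activation turns an amplified direction into a learned feature. The ratio $LP/N$ compares the information in the data with the price of this amplification.

Our results have several limits. They concern the exact posterior and do not give an efficient sampler. They require positive temperature, and Theorem \ref{thm:opt} matches the temperature to the label noise. At fixed temperature we determine only the order of the threshold. The exact constants are proved for one index and smooth activations.

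\appendix
\section{Proofs}

\subsection{Background}

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_p$ for $L^p$ norms over all randomness. Constants may change from line to line. We use four standard facts.

\begin{enumerate}[label=(F\arabic*)]
\item For martingale differences $\xi_j$ and fixed $p\ge2$, $\|\sum\xi_j\|_p^2\le C_p\sum\|\xi_j\|_p^2$ (Burkholder and Minkowski). We also apply this conditionally, to averages over neurons.
\item Let $M$ be an $N\times r$ standard Gaussian matrix and $R=(M^TM/N)^{1/2}$. Then $\E R^2=I$, $\|R-I\|_p=O(N^{-1/2})$ and $\|R^{-1}\|_p=O(1)$. Hence $\E R=I-\frac12\E(R-I)^2=(1-\iota)I$ with $0\le\iota\le C/N$.
\item For a standard Gaussian vector $w$, the Wick product ${:}\prod_{i\le j}(e_i\cdot w){:}$ is a polynomial in $w$ with the parity of $j$. Its $L^p$ norm is at most $C\prod|e_i|$, and
\[
\E\Big[{:}\prod_{i\le j}(e_i\cdot w){:}\ \psi(w\cdot h)\Big]=H_j(|h|^2)\prod_{i\le j}\ip{e_i}{h},\qquad H_j(q):=\E\psi^{(j)}(\sqrt q\,\zeta),\quad\zeta\sim\mN(0,1).
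\]
\item For probability measures $\mathbb Q,\mathbb P$ and an event $A$, $\mathbb Q(A)\log(1/\mathbb P(A))\le\KL(\mathbb Q\|\mathbb P)+\log2$.
\end{enumerate}

In the next two lemmas the inputs are Gaussian and $U$ is fixed. Define
\[
\mD_k(f)=\E\min\{1,|\Delta^k_{Ut}f(x)|\},\qquad t\ \text{uniform in the unit ball of }\R^r .
\]

\begin{lemma}\label{lem:diff}
The following hold with constants independent of $d$.
\begin{enumerate}[label=(\roman*)]
\item $|\mD_k(f)-\mD_k(f')|\le C\,\dist(f,f')$.
\item $\mD_k(g_U)$ is a positive constant unless $g$ is a polynomial of degree less than $k$.
\item Given $g$ and $K,\eta>0$, there is $c>0$ such that $\|f\|\le K$ and $\mD_k(f)\le c$ imply $|\ip{f}{(g_{>k-1})_U}|\le\eta$. In particular, $\mD_k(f)\to0$ implies $\|f-g_U\|\ge\|g_{>k-1}\|-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|v|\le k$, the density of $x+v$ with respect to the law of $x$ has bounded moments of every order. Cauchy--Schwarz gives (i).

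If $\Delta_t^kg(z)=0$ for almost all $(z,t)$, then every mollification of $g$ has vanishing $k$-th directional derivatives. So $g$ is a polynomial of degree less than $k$, which proves (ii).

For (iii), take a sequence with $\|f\|\le K$ and $\mD_k(f)\to0$. By H\"older's inequality $\Delta^k_{Ut}f(x)$ is bounded in $L^{3/2}$, so it tends to $0$ in $L^1$. The same is then true of the differences of $z\mapsto\E[f\mid U^Tx=z]$. Every weak $L^2$ limit of these functions has vanishing $k$-th differences. By (ii) it is orthogonal to $g_{>k-1}$. For the last assertion we may assume $\|f\|\le2\|g\|$, and pair $g_U-f$ with $(g_{>k-1})_U$.
\end{proof}

\begin{lemma}\label{lem:bayes}
Let $\beta=\sigma^{-2}$, let $\mR(f)=e^{\beta\mL(g_U)-\beta\mL(f)}$, and let $\Pi$ be any prior on functions.
\begin{enumerate}[label=(\roman*)]
\item $\E\log\E_\Pi\mR\ge\log\Pi(\|f-g_U\|\le\eta)-\beta P\eta^2/2$, and $\E(\log\E_\Pi\mR)_+\le1$.
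\item There is $c=c(\eta,\sigma)>0$ such that $\E_\Pi[\mR\,\mathbf 1\{\dist(f,g_U)>\eta\}]\le e^{-cP}$ with probability tending to $1$ as $P\to\infty$.
\item If $\Pi$ is invariant under orthogonal transformations of $x$, then with $C=C(g,\eta)$,
\[
\Pi(\|f-g_U\|\le2\eta)\ge e^{-Cd}\,\Pi(\|f-g_{U'}\|\le\eta\ \text{for some }U').
\]
\item For the network, $\E\log(1/Z)\le CP$ and $Z\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Jensen's inequality for $\Pi$ conditioned on the ball, and from $\E\mR(f)=1$.

For (ii), consider the statistic $P^{-1}\sum_\mu\exp[-(y_\mu-g_U(x_\mu))^2/2\sigma^2]$. If the labels were generated by $f$, its mean would be
\[
2^{-1/2}\,\E e^{-(f-g_U)^2/4\sigma^2}\le2^{-1/2}-c_0\,\dist(f,g_U)^2 .
\]
Let $A$ be the event that the statistic exceeds $2^{-1/2}-c_0\eta^2/2$. Then $A$ has probability tending to $1$. Since $\mR$ is a likelihood ratio, Hoeffding's inequality gives $\E[\mathbf 1_A\mR(f)]\le e^{-2cP}$ when $\dist(f,g_U)>\eta$. Integrate over $f$ and apply Markov's inequality.

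For (iii), the map $U\mapsto g_U$ has a modulus of continuity independent of $d$. This is clear for polynomials and extends by density. Cover the frames by a net of size $e^{Cd}$. The corresponding balls all have the same $\Pi$-mass.

For (iv), evenness of $\psi$ gives $\E|h_\ell|^2\le(1+C/L)\E|h_{\ell-1}|^2+C/L$. Hence
\begin{equation}\label{eq:second}
\Ep f(x)^2\le C(1+|x|^2/d),
\end{equation}
and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:prior}(a)}\label{sec:lower}

We take $\psi$ smooth here and treat ReLU in \S\ref{sec:relu}. We construct a law $\mathbb Q$ for the weights under which $f$ is close to some $g_U$, and then apply (F4). Throughout, $x$ is a single input, Gaussian or spherical, independent of the weights. The \emph{past} at layer $\ell$ consists of $x$ and the earlier layers.

Since $\Gamma_k\le\min\{m^{1-1/k},L^2\}$, we may decrease $b$ so that $b\le\min\{(1-\frac1{2k})\log m,\,2\log L\}$. Put
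\[
\eps=be^b/m .
\]
Then $\eps\to0$, $m\eps\to\infty$ and $\eps\ge b\,\eps_k$. After passing to a subsequence, we are in one of two cases:
\[
\text{(I)}\quad n\eps^k\to\infty,\qquad\qquad\text{(II)}\quad L^2\le\eps n .
\]
Fix $\delta\in(0,1/4)$ and let $T=\lfloor(1-2\delta)L\rfloor$ and $S=\lfloor(1-\delta)L\rfloor$. Layers up to $T$ amplify $r$ features. Layers up to $S$ form $g$. The remaining layers remove the noise. Constants in Steps 1--3 may depend on $\delta$.

\subsubsection*{Step 1: Amplification}

For $\gamma\ge0$ let $\gamma_\ell=\gamma\mathbf 1\{\ell\le T\}$, and define $\kappa_0=1/d$ and $\kappa_\ell=e^{2\gamma_\ell}\kappa_{\ell-1}+1/N$. Then
\[
\kappa_T=\frac{e^{2\gamma T}}{d}+\frac1N\sum_{j<T}e^{2\gamma j}\le\frac{2e^{2\gamma T}}{m}.
\]
When $2\gamma T=b+3\log b$ we have $\gamma\to0$ and $\kappa_T\ge cb^2e^b/m>\eps$. We can therefore choose $\gamma$ so that
\begin{equation}\label{eq:gamma}
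\kappa_T=\eps,\qquad2\gamma T=(1+o(1))b,\qquad\gamma\to0,\qquad e^{2\gamma T}\le C\eps\gamma N .
\end{equation}
Fix a frame $E_0\in\R^{d\times r}$. With independent standard Gaussian matrices $G^{(\ell)}$, define for $\ell\le S$
\begin{gather*}
W^{(\ell)}=G^{(\ell)}\big(I+(e^{\gamma_\ell}-1)E_{\ell-1}E_{\ell-1}^T\big),\\
M_\ell=G^{(\ell)}E_{\ell-1},\qquad R_\ell=(M_\ell^TM_\ell/N)^{1/2},\qquad E_\ell=M_\ell R_\ell^{-1}/\sqrt N .
\end{gather*}
The frame $E_\ell$ is a function of $W^{(1)},\dots,W^{(\ell)}$. By the chain rule, the relative entropy of these layers with respect to the prior is
\begin{equation}\label{eq:cost}
\frac{TNr}{2}\big(e^{2\gamma}-1-2\gamma\big)=(1+o(1))\frac{rnb^2}{4(1-2\delta)} .
\end{equation}

For a vector in layer $\ell$, let $\perp$ denote projection off the columns of $E_\ell$. If $h$ is a vector in layer $\ell-1$ determined by the past, then
\begin{equation}\label{eq:layer}
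N^{-1/2}W^{(\ell)}h=e^{\gamma_\ell}E_\ell R_\ell E_{\ell-1}^Th+N^{-1/2}|h^\perp|\,\xi,
\end{equation}
where $\xi\sim\mN(0,I_N)$ is independent of $M_\ell$ and the past.

Put $Y_\ell=E_\ell^Th_\ell$ and $q_\ell=|h_\ell|^2$. The function $\Psi(q)=\E\psi(\sqrt q\,\zeta)^2$ is Lipschitz on $[0,\infty)$ and positive for $q>0$. Let $\bar q$ solve $\bar q'=\Psi(\bar q)$ with $\bar q(0)=1$. We claim that for each fixed $p$, uniformly in $\ell\le S$,
\begin{equation}\label{eq:moments}
\|Y_\ell\|_p\le C\sqrt{\kappa_\ell},\qquad\|q_\ell-\bar q(\ell/L)\|_p\to0,\qquad\|Y_\ell-Y_T\|_p=o(\sqrt\eps)\ \ \text{for }\ell\ge T .
\end{equation}

Given the past, the coordinates of $z_\ell$ are independent $\mN(0,\hat q_\ell)$, where
\[
\hat q_\ell=q_{\ell-1}+(e^{2\gamma_\ell}-1)|Y_{\ell-1}|^2\le2q_{\ell-1}.
\]
The vector $E_\ell^T\psi(z_\ell)=R_\ell^{-1}M_\ell^T\psi(z_\ell)/\sqrt N$ is odd in $G^{(\ell)}$, so it is conditionally centered. Also $M_\ell^T\psi(z_\ell)$ is a sum of $N$ conditionally independent centered vectors. By (F1) and (F2), the conditional $L^p$ norm of $E_\ell^T\psi(z_\ell)$ is at most $C(1+q_{\ell-1})^{1/2}$.

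Write $K_\ell=\max_{j\le\ell}\|1+q_j\|_p$. By \eqref{eq:layer} and (F2),
\begin{equation}\label{eq:Y}
Y_\ell=e^{\gamma_\ell}(1-\iota)Y_{\ell-1}+\omega_\ell,\qquad\|\omega_\ell\|_{2p}^2\le CK_{\ell-1}/N,
\end{equation}
with martingale differences $\omega_\ell$. Thus $\|Y_\ell\|_{2p}^2\le C\kappa_\ell K_{\ell-1}$ by (F1). Since $t\psi(t)$ is odd, we also have
\[
q_\ell=\hat q_\ell+\Psi(\hat q_\ell)/L+\omega'_\ell,\qquad\|\omega'_\ell\|_p\le CK_{\ell-1}/\sqrt N,
\]
with martingale differences $\omega'_\ell$. Sum this identity and use $\sum_j(e^{2\gamma_j}-1)\kappa_{j-1}\le\kappa_T=\eps$ to obtain
\[
\Big\|q_\ell-q_0-\frac1L\sum_{j<\ell}\Psi(q_j)\Big\|_p\le C(\eps+n^{-1/2})K_{\ell-1}.
\]
Since $q_0\to1$ in $L^p$, Gronwall's inequality gives first $K_S\le C$ and then the second claim of \eqref{eq:moments}. The first claim follows. The third follows from \eqref{eq:Y}, since $n^{-1/2}=o(\sqrt\eps)$.

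\subsubsection*{Step 2: The amplified features are linear and orthonormal}

We show that there is a frame $U$, depending only on the weights, such that for each fixed $p$
\begin{equation}\label{eq:feature}
\max_{T\le\ell\le S}\big\|Y_\ell/\sqrt\eps-U^Tx\big\|_p\to0 .
\end{equation}
This frame need not be close to $E_0$.

Let $\bar h_0=h_0$ and $\bar h_\ell=N^{-1/2}W^{(\ell)}\bar h_{\ell-1}$ be the linear network with the same weights. The difference $D_\ell=h_\ell-\bar h_\ell$ satisfies
\[
D_\ell=N^{-1/2}W^{(\ell)}D_{\ell-1}+(NL)^{-1/2}\psi(z_\ell).
\]
Changing the sign of $G^{(\ell)}$ reverses the first term. It fixes the second term and $E_\ell E_\ell^T$. Cross terms therefore vanish in expectation, and \eqref{eq:layer} gives, for $\ell\le T$,
\begin{align*}
\E|D_\ell^\perp|^2&\le\E|D_{\ell-1}^\perp|^2+C/L,\\
\E|E_\ell^TD_\ell|^2&\le e^{2\gamma}\,\E|E_{\ell-1}^TD_{\ell-1}|^2+\frac rN\E|D_{\ell-1}^\perp|^2+\frac C{NL}.
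\end{align*}
Hence $\E|D_\ell^\perp|^2\le C\ell/L$, and by \eqref{eq:gamma}
\begin{equation}\label{eq:linear}
\E|E_T^TD_T|^2\le\frac{Ce^{2\gamma T}}{NL}\sum_{\ell\ge1}\ell e^{-2\gamma\ell}\le\frac{C\eps}{\gamma L}=o(\eps).
\end{equation}

Next let $\bar Y_\ell=E_\ell^T\bar h_\ell$. Then $\bar Y_T=\Lambda x$, where the $r\times d$ matrix $\Lambda$ depends only on the weights. To study $\Lambda$ we may take $x$ Gaussian. By \eqref{eq:layer},
\[
\bar Y_\ell=e^\gamma R_\ell\bar Y_{\ell-1}+N^{-1/2}|\bar h_{\ell-1}^\perp|\,\zeta_\ell,
\]
where $\zeta_\ell\sim\mN(0,I_r)$ is independent of $R_\ell$ and the past. Moreover, $|\bar h_\ell^\perp|^2$ is the product of $\chi^2_{d-r}/d$ and $\ell$ independent copies of $\chi^2_{N-r}/N$. As $L/N\to0$, we have $|\bar h_\ell^\perp|\to1$ in $L^2$ uniformly in $\ell$. Also $\E|\bar Y_\ell|^2\le r\kappa_\ell$.

Define $Y'_0=\bar Y_0$ and $Y'_\ell=e^\gamma Y'_{\ell-1}+N^{-1/2}\zeta_\ell$. Then $Y_T'\sim\mN(0,\eps I)$, and
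\[
\bar Y_T-Y'_T=\sum_{\ell\le T}e^{\gamma(T-\ell)}\Big[e^\gamma(R_\ell-I)\bar Y_{\ell-1}+N^{-1/2}(|\bar h^\perp_{\ell-1}|-1)\zeta_\ell\Big].
\]
Since $e^{2\gamma(T-\ell)}\kappa_\ell\le\eps$, (F1) and (F2) bound the $L^2$ norm of this sum by $C\sqrt\eps\,(n^{-1/2}+o(1))$. So $\Lambda x/\sqrt\eps$ converges in law to $\mN(0,I)$. Its characteristic function gives
\[
\E\exp\big[-t^T\Lambda\Lambda^Tt/2\eps\big]\to e^{-|t|^2/2}\qquad\text{for all }t\in\R^r .
\]
By the continuity theorem for Laplace transforms and polarization, $\Lambda\Lambda^T/\eps\to I$ in probability.

Define $U$ by the polar decomposition $\Lambda=(\Lambda\Lambda^T)^{1/2}U^T$. For either input law, \eqref{eq:linear} now shows that $Y_T/\sqrt\eps-U^Tx\to0$ in probability. The bounds \eqref{eq:moments} upgrade this to \eqref{eq:feature}.

\subsubsection*{Step 3: Forming the link function}

We construct a vector $u\in\R^N$, determined by the first $S$ layers, such that
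\begin{equation}\label{eq:readout}
\E|u|^2=O(n),\qquad\limsup\big\|\ip{u}{h_S}-g(U^Tx)\big\|_2\le\delta,\qquad\limsup\E q_S\le\bar q(1).
\end{equation}
In case (II) this requires a change to layer $S$, at an entropy cost of $O(n)$.

For even $j$, the function $H_j$ is real analytic on $(0,\infty)$ and not identically zero. Indeed, $H_{2i}=2^iH_0^{(i)}$. If this vanished, $H_0$ would be a polynomial of growth $O(\sqrt q)$, hence a constant. Uniqueness of Laplace transforms would then make the even function $\psi$ constant. Since $\bar q$ is strictly increasing, $H_j(\bar q(t))$ has finitely many zeros in $[0,1]$.

Suppose that for $T<\ell\le S$ we are given even functions $\alpha_\ell:\R^N\to\R$ determined by the weights of earlier layers. Suppose also that $\|\alpha_\ell(w)\|_p\le C_p$ for an independent standard Gaussian $w$ and every $p$. Let $w_i$ be the rows of $W^{(\ell)}$, and define
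\begin{equation}\label{eq:track}
a_T=0,\qquad(a_\ell)_i=N^{-1/2}\big(w_i\cdot a_{\ell-1}+L^{-1/2}\alpha_\ell(w_i)\big).
\end{equation}
Both $|a_\ell|^2$ and $\ip{a_\ell}{h_\ell}$ are averages of $N$ conditionally independent terms. By parity, their conditional means are
\[
|a_{\ell-1}|^2+L^{-1}\E_w\alpha_\ell(w)^2,\qquad\ip{a_{\ell-1}}{h_{\ell-1}}+L^{-1}\E_w\big[\alpha_\ell(w)\psi(w\cdot h_{\ell-1})\big].
\]
By (F1), $\||a_\ell|^2\|_p\le C+Cn^{-1/2}\max_{j<\ell}\||a_j|^2\|_p$. So all moments of $|a_\ell|$ are bounded. A second use of (F1) gives
\begin{equation}\label{eq:overlap}
\Big\|\ip{a_\ell}{h_\ell}-\frac1L\sum_{T<j\le\ell}\E_w\big[\alpha_j(w)\psi(w\cdot h_{j-1})\big]\Big\|_p\le Cn^{-1/2}.
\end{equation}

First take the constants $\alpha_\ell=H_0(\bar q(\ell/L))$ and call the resulting vectors $v_\ell$. They represent a constant feature. By \eqref{eq:moments} and \eqref{eq:overlap}, uniformly in $\ell$,
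\begin{equation}\label{eq:const}
\|\ip{v_\ell}{h_\ell}-B(\ell/L)\|_p\to0,\qquad B(t)=\int_{1-2\delta}^tH_0(\bar q(t'))^2\,dt',
\end{equation}
and $B(t)>0$ for $t>1-2\delta$.

\emph{Case (I).} Write $g(z)=\sum_{|\nu|\le k}g_\nu z^\nu$ and put
\[
c_\nu=\int_{1-2\delta}^{1-\delta}H_{2k}(\bar q(t))^2B(t)^{2k-|\nu|}\,dt>0 .
\]
Apply \eqref{eq:track} with
\[
\alpha_\ell(w)=H_{2k}(\bar q(\ell/L))\sum_\nu\frac{g_\nu}{c_\nu}\,\eps^{(k-|\nu|)/2}\ {:}(E_{\ell-1}^Tw)^\nu(v_{\ell-1}\cdot w)^{2k-|\nu|}{:}\,,
\]
and set $u=\eps^{-k/2}a_S$. Then $\E|u|^2=O(\eps^{-k})=o(n)$. By (F3) and \eqref{eq:overlap}, up to an $L^2$ error $O((n\eps^k)^{-1/2})$, the overlap $\ip{u}{h_S}$ equals
\[
\frac1L\sum_{T<\ell\le S}H_{2k}(\bar q(\ell/L))H_{2k}(q_{\ell-1})\sum_\nu\frac{g_\nu}{c_\nu}\Big(\frac{Y_{\ell-1}}{\sqrt\eps}\Big)^\nu\ip{v_{\ell-1}}{h_{\ell-1}}^{2k-|\nu|}.
\]
By \eqref{eq:moments}, \eqref{eq:feature} and \eqref{eq:const}, this differs from $g(U^Tx)$ by $o(1)$ in $L^2$.

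\emph{Case (II).} Let $\psi_*(t)=\E\psi(t+\bar q(1-\delta)^{1/2}\zeta)$. This function is even, Lipschitz and nonconstant, so it is not a polynomial. Consider the closed span in Gaussian $L^2$ of the functions $\psi_*(\theta\cdot z+\theta')$. Differentiation at $\theta=0$ shows that it contains $z^\nu\psi_*^{(|\nu|)}(\theta')$, and hence all polynomials. Choose a finite sum
\[
\tilde g(z)=\sum_ic_i\psi_*(\theta_i\cdot z+\theta_i'),\qquad\|\tilde g-g\|\le\delta .
\]
By evenness we may split each term equally between $\pm(\theta_i,\theta_i')$, so that $\sum_ic_i(\theta_i,\theta_i')=0$.

For each $i$ reserve a group of $L^2$ neurons in layer $S$. This is possible because $L^2\le\eps n=o(N)$. Add to the weight row of each neuron in group $i$ the vector
\[
\mu_i=\eps^{-1/2}E_{S-1}\theta_i+\theta_i'v_{S-1}/B(1-\delta).
\]
The entropy cost is $O(L^2/\eps)=O(n)$. Let $u$ equal $c_i\sqrt{NL}/L^2$ on group $i$ and zero elsewhere. Then $|u|^2=O(n)$.

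The preactivations in group $i$ are $z_{ij}=\mu_i\cdot h_{S-1}+\sqrt{q_{S-1}}\,\zeta_{ij}$, with independent standard Gaussians $\zeta_{ij}$. Since $\sum_ic_i\mu_i=0$,
\[
\ip{u}{h_S}=L^{-3/2}\sqrt{q_{S-1}}\sum_{i,j}c_i\zeta_{ij}+L^{-2}\sum_{i,j}c_i\psi(z_{ij}).
\]
The first term has variance $O(1/L)$. By the law of large numbers, \eqref{eq:moments}, \eqref{eq:feature} and \eqref{eq:const}, the second is $\tilde g(U^Tx)+o(1)$ in $L^2$. The modified neurons change $\E q_S$ by $O(L^2/N)=o(1)$. This proves \eqref{eq:readout} in both cases.

\subsubsection*{Step 4: Removing the noise}

Let $w_S,\dots,w_L\in\R^N$ and $e_\ell=w_\ell/|w_\ell|$. Put
\[
W^{(L+1)}=w_L^T,\qquad W^{(\ell)}=e_\ell w_{\ell-1}^T+(I-e_\ell e_\ell^T)G^{(\ell)}\quad(S<\ell\le L).
\]
If the $w_\ell$ and $G^{(\ell)}$ are independent and standard Gaussian, backward induction shows that these matrices have the prior law. Under $\mathbb Q$ we instead take, independently given the first $S$ layers,
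\[
w_S\sim\mN(u/\delta,I),\qquad w_\ell\sim\mN(0,e^{-2\gamma'}I)\quad(S<\ell\le L),\qquad\gamma'=\frac{\log(1/\delta)}{L-S}.
\]
By data processing, the extra entropy is at most $\E|u|^2/2\delta^2+O((L-S)N\gamma'^2)=O(n)$ for fixed $\delta$.

From now on $C$ is independent of $\delta$. For $\ell>S$ let $s_\ell=w_{\ell-1}\cdot h_{\ell-1}$, so that $s_{L+1}=f(x)$. For $S<\ell\le L$,
\[
z_\ell=s_\ell e_\ell+\sqrt{q_{\ell-1}}\,(I-e_\ell e_\ell^T)\xi_\ell,\qquad s_{\ell+1}=e^{-\gamma'}\chi_\ell\big(s_\ell+L^{-1/2}e_\ell\cdot\psi(z_\ell)\big).
\]
Here $e_\ell$ is uniform on the unit sphere, $\xi_\ell$ is standard Gaussian, and $N\chi_\ell^2$ is chi-squared with $N$ degrees of freedom. These three are independent of each other and of the past, which now includes $w_S,\dots,w_{\ell-1}$.

The symmetry $(e_\ell,\xi_\ell)\mapsto-(e_\ell,\xi_\ell)$ shows that $e_\ell\cdot\psi(z_\ell)$ and $z_\ell\cdot\psi(z_\ell)$ are conditionally centered. Since $\psi$ is Lipschitz,
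\[
|\psi(z_\ell)-\psi(\sqrt{q_{\ell-1}}\,\xi_\ell)|\le C\big(|s_\ell|+\sqrt{q_{\ell-1}}\,|e_\ell\cdot\xi_\ell|\big).
\]
It follows that
\[
\E(e_\ell\cdot\psi(z_\ell))^2\le C(1+\E q_{\ell-1}+\E s_\ell^2),\qquad\E q_\ell\le\Big(1+\frac CL\Big)\Big(\E q_{\ell-1}+\frac{\E s_\ell^2}N\Big)+\frac CL .
\]

Let $\tilde s_\ell=\delta e^{\gamma'(\ell-S-1)}s_\ell$. The prefactor lies in $[\delta,1]$, and
\[
\tilde s_{S+1}=\ip{u}{h_S}+\delta\sqrt{q_S}\,\zeta,\qquad\tilde s_{L+1}=f(x).
\]
Once $\delta^2N\ge L$, the quantity $1+\E q_{\ell-1}+\E\tilde s_\ell^2$ grows by a factor of at most $1+C/L$ per layer. By \eqref{eq:readout} it stays below $C$. Using (F2) for $\chi_\ell$, each increment $\tilde s_{\ell+1}-\tilde s_\ell$ is therefore a martingale difference of variance at most $C/L$, plus a term of $L^2$ norm at most $C/N$. There are $L-S\le\delta L+1$ increments, so
\[
\limsup\E_{\mathbb Q}\|f-g_U\|^2\le C\delta .
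\]
The event in Theorem \ref{thm:prior}(a) thus has $\mathbb Q$-probability at least $1-C\delta/\eta^2-o(1)$. Since $b\to\infty$, the total entropy is bounded by \eqref{eq:cost} up to a factor $1+o(1)$. Apply (F4) and let $\delta\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:prior}(b)}\label{sec:upper}

We begin with a chain rule for finite differences. Given numbers $\zeta_0,\dots,\zeta_j$, let $D_i=(\Delta^i\zeta)_0$. Then
\begin{equation}\label{eq:faa}
|(\Delta^j\psi(\zeta))_0|^2\le C\sum_{i=1}^j\min\{|D_i|^{2j/i},|D_i|^2\}.
\end{equation}
To see this, put $\varrho=\max_{1\le i\le j}|D_i|^{1/i}$. If $\varrho\ge1$, use the Lipschitz bound $|(\Delta^j\psi(\zeta))_0|\le C\max_{i\ge1}|D_i|$. If $\varrho\le1$, the interpolating polynomial $\pi(t)=\sum_{i=0}^jD_i\binom ti$ satisfies $|\pi^{(i)}|\le C\varrho^i$ on $[0,j]$ for $i\ge1$. Hence $|(\psi\circ\pi)^{(j)}|\le C\varrho^j$ there, and the mean value theorem for differences gives \eqref{eq:faa}.

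Let $b=\log\Gamma_k$, so that $b\to\infty$ and $b\le2\log L$. Define
\[
\eps=\eps_k/b^5,\qquad\theta=b^2/L^2,\qquad t_j=\max\{\eps^j,\theta\eps\},\qquad p=nb/2 .
\]
For $1\le i\le j\le k$ we have
\begin{equation}\label{eq:t}
t_i^{j/i}\le t_j,\qquad t_i\le t_j/\theta,\qquad t_k\le1/(nb^3).
\end{equation}
We follow the single quantity
\[
V_\ell=\sum_{j=1}^k\frac{|\Delta_v^jh_\ell(x)|^2}{t_j},\qquad V_0\le\frac1{d\eps}\le b^5e^{-b}.
\]

Condition on the past and suppose $0<V:=V_{\ell-1}\le1$. For one neuron with weight row $w$, put $\zeta_i=w\cdot h_{\ell-1}(x+iv)$, and define vectors in $\R^k$ by
\[
X_j=(\Delta^j\zeta)_0/\sqrt{t_j},\qquad\Xi_j=(\Delta^j\psi(\zeta))_0/\sqrt{t_j}.
\]
Then $V_\ell/V$ is an average of $N$ independent copies of $J=|X+L^{-1/2}\Xi|^2/V$. The vector $\hat X=X/\sqrt V$ is centered Gaussian with $\E|\hat X|^2=1$. Hence $\E|\hat X|^4\le3$ and $\E e^{|\hat X|^2/4}\le\sqrt2$. By \eqref{eq:faa}, \eqref{eq:t} and $V\le1$,
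\begin{equation}\label{eq:Xi}
|\Xi|^2/V\le C\min\big\{|\hat X|^2+|\hat X|^{2k},\ |\hat X|^2/\theta\big\}.
\end{equation}

Since $X$ is odd in $w$ and $\Xi$ is even, the first bound in \eqref{eq:Xi} gives $\E J\le1+C/L$ and $\|J-|\hat X|^2\|_4\to0$. Let $s=p/N\le b/2L$. The second bound gives
\[
sJ\le(b/L+C/b)|\hat X|^2=o(1)|\hat X|^2 .
\]
Therefore $\E J^2e^{sJ}\le3+o(1)$, and
\[
\log\E e^{sJ}\le\log\Big(1+s+\frac{Cs}L+\Big(\frac32+o(1)\Big)s^2\Big)\le s+\frac{Cs}L+(1+o(1))s^2 .
\]
All errors are uniform in $x$, $v$ and the past. Using $y^p\le e^{p(y-1)}$, we conclude that
\begin{equation}\label{eq:super}
\E[V_\ell^p\mid\text{past}]\le V_{\ell-1}^p\exp\big[Cp/L+(1+o(1))p^2/N\big]\qquad\text{on }\{V_{\ell-1}\le1\}.
\end{equation}
The case $V_{\ell-1}=0$ is trivial.

Stop at the first $\ell$ with $V_\ell>1$. The supermartingale inequality gives
\[
\Pp\big(\max_{\ell\le L}V_\ell>1\big)\le V_0^p\exp\big[Cp+(1+o(1))p^2/n\big]\le e^{-(1-o(1))nb^2/4}.
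\]
If $V_L\le1$, then $\Delta_v^kf(x)$ is conditionally a centered Gaussian of variance at most $t_k$. By \eqref{eq:t}, its modulus exceeds $\eta$ with probability at most $2e^{-\eta^2nb^3/2}$. This proves (b).

By Fubini's theorem and Markov's inequality, (b) implies that for each fixed $c>0$,
\begin{equation}\label{eq:Dk}
\Pp(\mD_k(f)>c)\le e^{-(1-o(1))I_k}.
\end{equation}
Together with Lemma \ref{lem:diff}(iii), this gives the lower bound in \eqref{eq:exact}. The upper bound follows from (a) and Lemma \ref{lem:bayes}(iii). \hfill$\square$

\medskip
The proof of (b) used only $N\ge nL$, so it remains valid with $n$ replaced by $m$ throughout. For $k=2$ the gain becomes $\min\{\sqrt m,L^2\}$, which always diverges. We obtain
\begin{equation}\label{eq:affine}
\sup_{|x|^2\ge d/2,\ |v|\le1}\Pp\big(|\Delta_v^2f(x)|>\eta\big)\le\exp\big[-c\,m\log^2\min\{L,m\}\big].
\end{equation}

\subsection{The ReLU Case}\label{sec:relu}

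We prove Theorem \ref{thm:prior}(a) and \eqref{eq:affine} for $\psi(t)=|t|$.

Let $A$ be an average of $N$ independent copies of $\phi(\zeta)^2$. For $s>0$ put $\Phi(a)=(1+2sa)^{-1/2}$. This function is decreasing and convex, and $\Phi''\le C|\Phi'(1)|$ on $[1/2,2]$ uniformly in $s$. Hence
\[
\E e^{-s\phi(\zeta)^2}=\frac12\sum_\pm\Phi\big((1\pm L^{-1/2})^2\big)\le\Phi(1)+\frac CL|\Phi'(1)|\le\Phi(1-C/L).
\]
So the Laplace transform of $A$ is at most that of $(1-C/L)\chi_N^2/N$. Negative moments are integrals of the Laplace transform against a positive weight. Therefore
\begin{equation}\label{eq:neg}
\E A^{-p}\le\exp[Cp/L+Cp^2/N],\qquad1\le p\le N/4 .
\end{equation}

In \S\ref{sec:lower} we now have $\Psi(q)=q$, and $\psi_*$ is still smooth. Fact (F3) holds with distributional derivatives, and for even $j$ the function $H_j(q)$ is a nonzero multiple of $q^{(1-j)/2}$. The only new point is that $H_j(q_\ell)-H_j(\bar q(\ell/L))\to0$ in $L^p$ requires bounded negative moments of $q_\ell$. By homogeneity and $\hat q_\ell\ge q_{\ell-1}$, the variable $q_\ell$ is at least $q_0$ times a product of $\ell$ independent copies of $A$. So \eqref{eq:neg} supplies these moments, and Theorem \ref{thm:prior}(a) follows.

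For \eqref{eq:affine}, repeat \S\ref{sec:upper} with $k=2$ and
\[
b=\tfrac1{18}\log\min\{L,m\},\qquad t_1=e^b/m,\qquad t_2=e^{-b}/m,\qquad p=mb/2 .
\]
Stop also when $q_\ell=|h_\ell(x)|^2$ falls below $e^{-b}$. By \eqref{eq:neg}, with exponent a small multiple of $mb$, and the supermartingale inequality, this has probability at most $e^{-cmb^2}$. In place of \eqref{eq:faa} use
\[
|(\Delta|\zeta|)_0|\le|D_1|,\qquad|(\Delta^2|\zeta|)_0|\le|D_2|+2|D_1|\,\mathbf 1\{|D_0|\le2|D_1|\}.
\]
Before stopping, $\E D_1^2/\E D_0^2\le e^{2b}/m\le e^{-16b}$. Splitting according to whether $|D_1|$ exceeds $(\E D_0^2\,\E D_1^2)^{1/4}$ gives $\mathbb P(|D_0|\le2|D_1|)\le Ce^{-4b}$. By Cauchy--Schwarz, $\E|\Xi|^2\le CV$. Also $|\Xi|^2\le Ce^{2b}|X|^2=o(L)|X|^2$ pointwise.

Thus $\E J\le1+C/L$ and $J=(1+o(1))|\hat X|^2$, so \eqref{eq:super} holds before stopping. Since $V_0\le e^{-b}$ and $1/t_2\gg mb^2$, the rest of the argument gives \eqref{eq:affine}. \hfill$\square$

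\subsection{Proof of Theorem \ref{thm:opt}}

\emph{Part (a).} Here the norm is Gaussian or spherical according to the inputs. Fix $\eta>0$ and choose a polynomial $g'$ within $\eta$ of $g$ in Gaussian $L^2$. On the sphere, the density of $U^Tx$ is at most a constant times the Gaussian density. So $\|g_U-g'_U\|\le C\eta$ in both cases.

Let $\mathcal E$ be the event that $\|f-g'_{U'}\|\le\eta$ for some frame $U'$. Since $\Gamma_k\le\min\{d,L^2\}$, Theorem \ref{thm:prior}(a) applies with $b=2\log\min\{L,d\}$. It gives
\[
-\log\Pp(\mathcal E)=O\big(n\log^2\min\{L,d\}\big)=o(P).
\]

Draw $f_0$ from the prior conditioned on $\mathcal E$, and measurably select a frame $U_0$ with $\|f_0-g'_{U_0}\|\le\eta$. Let $O$ be an independent Haar orthogonal matrix, and set
\[
f(x)=f_0(Ox),\qquad U=O^TU_0 .
\]
The prior and the event $\mathcal E$ are orthogonally invariant, so $f$ also has the conditioned law. The frame $U$ is uniform. Each $Ox_\mu$ is uniform on the sphere, or Gaussian, and is independent of $(f_0,U_0)$. Hence
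\[
\E(f(x_\mu)-g_U(x_\mu))^2\le C\eta^2\qquad\text{for every }\mu .
\]

Let $Z_{\mathcal E}$ be the evidence of the conditioned prior. Joint convexity of relative entropy, applied to this coupling, gives $\E\log(Z_g/Z_{\mathcal E})\le C\beta P\eta^2$. Since $Z\ge\Pp(\mathcal E)Z_{\mathcal E}$,
\[
\E\log(Z_g/Z)\le C\beta P\eta^2+o(P).
\]
Let $\eta\to0$ and use \eqref{eq:chain}.

\medskip
\emph{Part (b).} By invariance we may fix $U$. The hypotheses give $n\ge d/\log^2d$ eventually, so $\log m\sim\log d$. The exponent $I:=c\,m\log^2\min\{L,m\}$ in \eqref{eq:affine} therefore satisfies $I/P\to\infty$.

The posterior density is at most $1/Z$. Discard the inputs with $|x|^2<d/2$, which have vanishing probability. Then \eqref{eq:second}, \eqref{eq:affine} and Cauchy--Schwarz give, for each $\eta>0$,
\[
\mD_2(\bar f)\le\eta+o(1)+CZ^{-1}e^{-I/2}.
\]
By Lemma \ref{lem:bayes}(iv), $\mD_2(\bar f)\to0$ in probability. Lemma \ref{lem:diff}(iii) gives the first claim.

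Now suppose $g$ is not affine. By Lemma \ref{lem:diff}(i), (ii) and \eqref{eq:affine}, there is $\eta=\eta(g)>0$ such that $\Pp(\dist(f,g_U)\le\eta)\le Ce^{-I}$. With probability tending to $1$ we have $\sup_f\mR(f)\le e^{\beta\mL(g_U)}\le e^P$. Lemma \ref{lem:bayes}(ii) then gives $\Ep\mR\le2e^{-cP}$ with probability tending to $1$, where $c$ does not depend on $\alpha$. By the second bound in Lemma \ref{lem:bayes}(i), eventually
\[
\E\log\Ep\mR\le-cP/2 .
\]
For the oracle prior $\Pi$, parts (i) and (iii) of that lemma, with a small enough radius, give $\E\log\E_\Pi\mR\ge-Cd-cP/4$. Hence $\E\log(Z_g/Z)\ge cP/4-Cd$, which proves the claim for large $\alpha$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:stair}}

We fix $U$ and omit it from the notation. The hypotheses give $(\log\Gamma_k)_+/\log d\to b_k$ and $n\log^2d/\beta P\to1/\tau$. Note that $b_1=0$, and that $F(k)$ and $g_{\le k}$ are continuous at $k=\infty$.

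\emph{Lower bound on $Z$.} Fix $k<\infty$ and $\eta>0$, and let $A=\{\|f-g_{\le k}\|\le\eta\}$. Apply Theorem \ref{thm:prior}(a) with $b=(b_k+\eta)\log d$, and then Lemma \ref{lem:bayes}(iii), which does not involve $\beta$. As $d=o(\beta P)$,
\[
\log\Pp(A)\ge-\beta P\big((b_k+\eta)^2/4\tau+o(1)\big).
\]
Jensen's inequality gives $\log Z\ge\log\Pp(A)-\beta\,\Ep[\mL\mid A]$. By Markov's inequality and the law of large numbers, with probability at least $1-\eta-o(1)$,
\[
\Ep[\mL\mid A]\le\frac P2\Big(\sqrt{\sigma^2+\|g_{>k}\|^2}+2\sqrt\eta\Big)^2 .
\]
Let $\eta\to0$ and optimize over $k$. In probability,
\begin{equation}\label{eq:Zlower}
\log Z\ge-\beta P\big(\sigma^2/2+\min F+o(1)\big).
\end{equation}

\emph{Upper bound on $Z$.} For a fixed $f$, define $\tilde f$ by truncating $f-g$ to $[-\beta^{-1/4},\beta^{-1/4}]$ and adding back $g$. Integrating over the data gives, uniformly in $f$,
\begin{align}
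\E e^{-\beta\mL(f)}&=\Big[(1+\beta\sigma^2)^{-1/2}\,\E_x\exp\Big(-\frac{\beta(f-g)^2}{2(1+\beta\sigma^2)}\Big)\Big]^P\notag\\
&\le\exp\Big[-(1-o(1))\frac{\beta P}2\big(\sigma^2+\|\tilde f-g\|^2\big)\Big].\label{eq:anneal}
\end{align}
Since $F(1)\le\|g\|^2/2$, functions with $\|\tilde f-g\|>\|g\|+1$ make a negligible contribution compared with \eqref{eq:Zlower}. We discard them. For the remaining functions, $\dist(f,\tilde f)\to0$ uniformly.

Fix $\eta'>0$, then a large integer $K$, then a small $c>0$. Let $k(f)$ be the least $k\in\{1,\dots,K-1\}$ with $\mD_{k+1}(f)\le c$, and let $k(f)=K$ if there is none. We have
\begin{equation}\label{eq:class}
\Pp(k(f)=k)\le\exp\big[-\beta P(b_k^2/4\tau-o(1))\big].
\end{equation}
This is trivial if $b_k=0$. Otherwise $k\ge2$, $\Gamma_k\to\infty$ and $\mD_k(f)>c$ on this event, so \eqref{eq:Dk} applies. When $k(f)=k$ we also have
\begin{equation}\label{eq:pyth}
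\|\tilde f-g\|^2=\|\tilde f-g_{\le k}\|^2+\|g_{>k}\|^2-2\ip{\tilde f}{g_{>k}}\ge\dist(f,g_{\le k})^2+\|g_{>k}\|^2-\eta' .
\end{equation}
For $k<K$ this uses Lemma \ref{lem:diff}(i) and (iii). For $k=K$ it uses that $\|g_{>K}\|$ is small.

Combine \eqref{eq:anneal}, \eqref{eq:class} and \eqref{eq:pyth}. For each $a\ge0$, the functions with $k(f)=k$ and $\dist(f,g_{\le k})\ge a$ contribute to $\E Z$ at most
\begin{equation}\label{eq:piece}
\exp\big[-\beta P\big(\sigma^2/2+F(k)+a^2/2-\eta'\big)\big].
\end{equation}
Take $a=0$, sum over $k\le K$, and apply Markov's inequality. With \eqref{eq:Zlower}, this proves the formula for the evidence.

Finally fix $\eta>0$. By compactness of $\{1,2,\dots,\infty\}$ there is $\eta_1>0$ with the following property: if $F(k)<\min F+\eta_1$, then $\|g_{\le k}-g_{\le k_*}\|<\eta/2$ for some minimizer $k_*$. Apply \eqref{eq:piece} with $a=\eta/2$ for such $k$, and with $a=0$ for the others. These sets cover every retained $f$ whose distance from each minimizing $g_{\le k_*}$ exceeds $\eta$. For $\eta'<\min\{\eta_1,\eta^2/8\}$, comparison with \eqref{eq:Zlower} shows that their posterior mass tends to $0$ in probability. \hfill$\square$

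\subsection{Proof of Corollary \ref{cor:law}}

Suppose $P/P_*\to\infty$. By Theorem \ref{thm:prior}(a) and Lemma \ref{lem:bayes}(iii), every ball of fixed radius about $g_U$ has prior mass $e^{-o(P)}$. Lemma \ref{lem:bayes}(i) then gives $\log\Ep\mR\ge-o(P)$ in probability. By Lemma \ref{lem:bayes}(ii), the posterior mass of $\{\dist(f,g_U)>\eta\}$ tends to $0$ for every $\eta>0$.

Suppose $P/P_*\to0$, and let $A=\{\dist(f,g_U)\le c\}$ with $c$ small. Lemma \ref{lem:diff}(i), (ii) and \eqref{eq:Dk} give $\Pp(A)\le e^{-(1-o(1))I_k}$.

For any $\delta>0$, independent uniform sampling produces $e^{c'd}$ frames with $|U_i^TU_j|\le\delta$ for $i\ne j$, where $c'=c'(\delta)>0$. As $\delta\to0$, the variables $g_{U_i}(x)$ and $g_{U_j}(x)$ approach independent nonconstant copies in law. So for small $\delta$ and $c$, the $\dist$-balls of radius $c$ about the $g_{U_i}$ are disjoint. They have equal prior mass, so $\Pp(A)\le e^{-c'd}$.

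Together these bounds give $\Pp(A)\le e^{-c''P_*}$. The posterior mass of $A$ is at most $\Pp(A)/Z$, which tends to $0$ in probability by Lemma \ref{lem:bayes}(iv). \hfill$\square$

\end{document}
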